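\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Endpoints of long average distance minimizers]{On the number of endpoints of long average distance minimizers in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average distance problem asks for the compact connected set of length at most $\ell$ that is closest on average to a given measure. Its minimizers are finite trees. O'Brien asked how their number of endpoints behaves as $\ell\to\infty$, and in particular whether it diverges for the uniform measure on a disc. We prove that it stays bounded. The same holds for radial densities close to a constant. For a sufficiently concentrated truncated Gaussian, on the other hand, the number of endpoints has exact order $\ell$, which disproves a conjecture of Aldous and Barthelemy. Order $\ell$ is the largest possible for a smooth positive density on a Lipschitz domain. For uniform measures, a cusp forces the number of endpoints to diverge, and every rate $\ell^\gamma$ with $0\le\gamma<2$ occurs. The results hold for every power $p\geq 1$ of the distance.
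\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Omega\subseteq\R^2$ be compact and connected, with $|\Omega|>0$ and $|\partial\Omega|=0$. Let $f$ be a smooth positive function on $\R^2$, and fix $p\geq1$. This paper concerns the \emph{average distance problem} of Buttazzo, Oudet, and Stepanov \cite{BOS}, which is to minimize
\[
\J(\Sigma):=\int_\Omega\dist(x,\Sigma)^pf(x)\,dx
\]
over all compact connected $\Sigma\subseteq\R^2$ with $\HH(\Sigma)\le\ell$. We denote the minimum by $j(\ell)$ and the number of endpoints of a minimizer $\Sigma$ by $N_\Sigma$. Following \cite{OB}, the \emph{lower and upper endpoint rates} $n(\ell)$ and $N(\ell)$ are the smallest and largest values of $N_\Sigma$ among minimizers with budget $\ell$. We study them as $\ell\to\infty$.

\subsection{Motivation and history}

For a fixed budget the topology of minimizers is well understood. Buttazzo and Stepanov \cite{BS} showed, for $p=1$, that planar minimizers are finite trees with triple junctions. This was extended to higher dimensions and other costs through the work of Paolini and Stepanov \cite{PS}, Stepanov \cite{St}, O'Brien, Kobayashi, and Kim \cite{OKK}, and O'Brien \cite{OB}. See \cite{Le} for a survey.

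The next question is how complicated these trees become. O'Brien \cite[Section 4.4]{OB} poses it, and points out that it is unknown whether $N(\ell)\to\infty$ even for the uniform measure on the disc. His bound \cite[Proposition 4.14]{OB} involves a quantity that depends on the minimizer, so it does not give a rate. For the penalized functional $\J+\lambda\HH$ with $p=1$ and a probability measure, Lu and Slep\v{c}ev \cite{LS} bound the number of endpoints by $1/\lambda$. In our setting this has order $\ell^2$, that is, one endpoint for each cell of side $1/\ell$.

The leading order of $j$ is known. Mosconi and Tilli \cite{MT} proved that $j(\ell)\sim j_0(\ell)$, where
\[
j_0(\ell):=\frac{1}{(p+1)(2\ell)^p}\Big(\int_\Omega f^{1/(p+1)}\Big)^{p+1}.
\]
Their lower bound comes from an inequality for the area of the neighbourhoods of a continuum, whose equality cases give explicit minimizers \cite{Ti,BCT}. The leading order does not detect topology, since combs and spirals both attain it. Aldous and Barthelemy \cite{AB} met the problem, with $p=1$, as a model of subway networks. They conjectured that the optimal network for a radially decreasing density is always a single curve, and expected a spiral for very large $\ell$.

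\subsection{Main results and outline}

Our first theorem answers the question about the disc.

\begin{theorem}[Boundedly many endpoints in the disc]\label{thm:disc}
There is $\Lambda_0=\Lambda_0(p)>1$ with the following property. If $\Omega$ is the unit disc, $f$ is radial, and $\max_\Omega f<\Lambda_0\min_\Omega f$, then
\[
\limsup_{\ell\to\infty}N(\ell)<\infty\qquad\text{and}\qquad j(\ell)=j_0(\ell)+O(\ell^{-p-2}).
\]
In particular, this holds for the uniform measure.
\end{theorem}

The restriction on $f$ cannot be dropped.

\begin{theorem}[Linear growth for concentrated densities]\label{thm:gauss}
There is $s_*=s_*(p)\in(0,1)$ with the following property. If $\Omega$ is the unit disc and $f=f(|x|)$ satisfies $f(s)\geq s^{-p-1}f(1)$ for $s_*\le s\le1$, then as $\ell\to\infty$,
\[
n(\ell)\asymp N(\ell)\asymp\ell\qquad\text{and}\qquad j_0(\ell)-j(\ell)\asymp\ell^{-p-1}.
\]
\end{theorem}

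Thus the truncated Gaussians $e^{-a|x|^2}\mathbf 1_{\{|x|\le1\}}$ have bounded endpoint rates for small $a$ and linear endpoint rates for large $a$. For large $a$, the conjecture of \cite{AB} fails at every sufficiently large budget. The upper bound in Theorem~\ref{thm:gauss} is a case of the following result.

\begin{theorem}[The boundary controls the number of endpoints]\label{thm:upper}
Let $P(\ell)$ be the number of discs of radius $1/\ell$ needed to cover $\partial\Omega$. Then $N(\ell)=O(P(\ell))$. In particular, $N(\ell)=o(\ell^2)$ always, and $N(\ell)=O(\ell)$ if $\Omega$ is a Lipschitz domain.
\end{theorem}

For uniform measures, endpoints can be forced by the shape of $\Omega$. We say that $\Omega$ has an \emph{$\alpha$-corner} if, in suitable Cartesian coordinates, it agrees near the origin with
\[
\{x_1\geq0,\ g_-(x_1)\le x_2\le g_+(x_1)\},
\]
where $g_\pm$ are $\alpha$-Lipschitz, $g_\pm(0)=0$, and $g_-<g_+$ on $(0,\infty)$. A \emph{cusp} is an $\alpha$-corner for every $\alpha>0$. The region bounded by an astroid is an example of a domain with cusps.

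\begin{theorem}[Sharp corners force endpoints]\label{thm:cusp}
Let $f=1$. For every $m$ there is $\alpha=\alpha(m,p)>0$ such that $\liminf_{\ell\to\infty}n(\ell)>m$ whenever $\Omega$ has an $\alpha$-corner. If $\Omega$ has a cusp, then $n(\ell)\to\infty$.
\end{theorem}

\begin{theorem}[All exponents occur]\label{thm:rates}
Let $f=1$. For every $\gamma\in(0,2)$ there is an $\Omega$ for which $n(\ell)\asymp N(\ell)\asymp\ell^\gamma$ as $\ell\to\infty$.
\end{theorem}

We do not determine the rate for the uniform measure on the square, where we obtain only the upper bound $O(\ell)$.

In Section~\ref{sec:price} we show that minimizers almost minimize a penalized functional with an explicit multiplier. In Section~\ref{sec:mass} we deduce a lower bound, at the natural scale, for the mass served by an endpoint. Section~\ref{sec:count} contains the main tool, an integral-geometric identity that writes $j-j_0$ as a nonnegative defect minus a signed sum over the vertices of $\Sigma$. The defect controls the number of endpoints. In the signed sum, endpoints and branching points cancel when $f$ is constant. Otherwise, the sum rewards trees that branch where $f$ is large and end where $f$ is small. The competition between these two terms gives Theorems~\ref{thm:disc} and~\ref{thm:gauss}, proved in Section~\ref{sec:disc}. Theorems~\ref{thm:cusp} and~\ref{thm:rates} are proved in Section~\ref{sec:boundary}.

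\subsection{Notation}

Minimizers do not change if we multiply $f$ by a constant or alter it outside $\Omega$. So we assume that $f$ is constant outside a compact set and that $1\le f\le\Lambda$ on $\R^2$. Here $\Lambda$ may be any number larger than $\max_\Omega f/\min_\Omega f$. Radial densities are kept radial. Put
\[
q:=f^{1/(p+1)},\quad r:=\frac1q,\quad r_0:=\Lambda^{-1/(p+1)},\quad \lambda:=\frac{2p}{p+1},\quad R:=\frac{2\ell}{\int_\Omega q}.
\]
Then $r_0\le r\le1\le\lambda$ and $fr^p=q$.

\emph{From now on we dilate the plane by the factor $R$}, and keep the names $\Omega,f,q,r,\J$ for the dilated objects. The $k$-th derivatives of $f,q,r$ become $O(R^{-k})$, and the budget becomes
\[
L:=R\ell=\frac12\int_\Omega q\asymp R^2.
\]
A \emph{continuum} means a nonempty compact connected set of finite length. For a continuum $\Gamma$ we write $d_\Gamma=\dist(\cdot,\Gamma)$ and
\[
F(\Gamma):=\int_\Omega f\,(d_\Gamma^p-r^p)\,dx+\lambda\HH(\Gamma)=\J(\Gamma)-2L+\lambda\HH(\Gamma).
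\]
The letter $\Sigma$ always denotes a minimizer with budget $L$. We write $d=d_\Sigma$ and fix a Borel closest-point projection $\pi_\Sigma:\Omega\to\Sigma$. The \emph{excess} is
\[
\E:=F(\Sigma)=R^{p+2}\big(j(\ell)-j_0(\ell)\big),
\]
where $j$ and $j_0$ refer to the original problem.

Constants $C,c>0$ depend only on $p$ and $\Lambda$. The symbols $O$, $o$, and $\asymp$ may also depend on the original $\Omega$ and $f$. All statements are for $\ell$ sufficiently large in terms of these data. We use four standard facts.

\begin{enumerate}
\item[(F1)] Minimizers exist and contain no simple closed curve \cite[Theorem 5.6]{PS}. They are therefore dendrites, and their noncut points are their endpoints. Adding a short segment pointing towards the mass strictly decreases $\J$, so minimizers use the whole budget.
\item[(F2)] Every continuum satisfies $|\{d_\Gamma<t\}|\le2t\HH(\Gamma)+\pi t^2$; see \cite{MT} or \cite[Lemma 2.1]{BCT}.
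\item[(F3)] Poincar\'e's formula \cite{Sa} states that, for $1$-rectifiable $G$,
\[
\int_{\R^2}\#(G\cap\partial B_t(x))\,dx=4t\HH(G).
\]
\item[(F4)] Suppose a compact set $G$ has $k$ components and $\dist(\cdot,G)\le t$ on a connected compact set $H$. Then the components within distance $t$ of $H$ can be joined by at most $k-1$ segments of length at most $2t$. This holds because their closed $t$-neighbourhoods cover $H$.
\end{enumerate}

A \emph{vertex} of a finite tree is an endpoint or a branching point. A tree with $N$ endpoints has at most $N-2$ branching points.

\section{The price of length}\label{sec:price}

Parallel curves at distance $2r$ from one another make $F$ nearly vanish. We first quantify this, and then show that length can be bought and sold at a price close to $\lambda$.

\subsection{Parallel curves}

\begin{lemma}[Cost of one layer]\label{lem:layer}
Let $z\in\R^2$, $|\nu|=1$, and $\tau\in[\frac12,2]$. Suppose that $\delta\le1$ and
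\[
R^{-1}+\tan^2\psi=O(\delta),\qquad \kappa=O(1),\qquad t_\pm=\tau r(z)+O(\delta).
\]
Then, with $f$ and $r$ evaluated at $z+t\nu$,
\[
\int_{-t_-}^{t_+}f\,\big(|t\cos\psi|^p-\tau^pr^p\big)(1+\kappa t)\,dt+\frac{\lambda\tau^{p+1}}{|\cos\psi|}=O\Big(\delta^2+\frac{|\kappa|}R\Big).
\]
\end{lemma}

\begin{proof}
The integrand is $O(\delta)$ between $\pm t_\pm$ and $\pm\tau r(z)$, so we may integrate over $|t|\le\tau r(z)$ instead. Expand $f$ and $fr^p$ to first order in $t$. The odd terms integrate to zero, and what remains is
\[
\tau^{p+1}\Big(\frac{2|\cos\psi|^p}{p+1}-2+\frac{\lambda}{|\cos\psi|}\Big)+O\Big(\frac1{R^2}+\frac{|\kappa|}R\Big).
\]
The first bracket is $O(\tan^4\psi)$.
\end{proof}

Suppose $u$ solves $|\nabla u|=q$ and $D^2u=O(1/R)$. The band $\{|u-2k|\le1\}$ is fibred by segments normal to the curve $\{u=2k\}$, which extend a distance $r+O(1/R)$ on each side. We call them \emph{fibres}. By Lemma~\ref{lem:layer} with $\psi=0$ and $\tau=1$, a piece of the curve whose fibres lie in $\Omega$ contributes, together with these fibres, at most $O(R^{-2})$ per unit length to $F$. The integral of $q$ over the fibres is $2+O(1/R)$ per unit length.

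\begin{lemma}[A general competitor]\label{lem:comb}
With $P=P(\ell)$, there is a continuum $\Gamma$ such that $\HH(\Gamma)=L+O(P)$ and $F(\Gamma)\le O(P)$.
\end{lemma}

\begin{proof}
The number of unit grid squares meeting $\partial\Omega$ is comparable to $P$. Also $R=O(P)$, and $P=o(R^2)$ since $|\partial\Omega|=0$.

Before dilating, cover $\Omega$ by finitely many small grid squares, near each of which $|\nabla u|=q$ has a smooth solution. Such local solutions are given by the method of characteristics. After dilating, call these squares \emph{large}, and replace $u$ by $Ru(\cdot/R)$. In each large square take the curves $\{u\in2\mathbb Z\}$, restricted to the unit squares that meet $\Omega$. Add the boundaries of the large squares and of the unit squares meeting $\partial\Omega$.

Every piece of curve reaches one of the added boundaries. So the resulting set has $O(P)$ components, and it lies within $O(1)$ of every point of $\Omega$. Connect it using (F4). The fibres that are not contained in $\Omega$ and in a single large square account for area and length $O(P)$. The preceding paragraph applies to all other fibres.
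\end{proof}

Applied with slightly smaller budgets, the lemma recovers the upper bound $j\le(1+o(1))j_0$ of \cite{MT}. Let $F_{\min}(s)$ be the minimum of $F$ over continua of length exactly $s$. In these terms, uniformly for $L/2\le s\le2L$,
\begin{equation}\label{eq:leading}
F_{\min}(s)\le\frac{2L}{p+1}\Big(\frac Ls\Big)^p-2L+\lambda s+o(L).
\end{equation}
In particular, $\E\le o(L)$ and $\J(\Sigma)\le L+o(L)$.

\subsection{Almost minimality for the penalized problem}

It is not known when a constrained minimizer also solves a penalized problem \cite[Remark 3.6]{OB}. The following approximate statement is enough for us.

\begin{proposition}[Almost minimality]\label{prop:almost}
For every $\epsilon>0$ there is $C_\epsilon=C(\epsilon,p,\Lambda)$ such that, for $\ell$ large enough, every continuum $\Gamma$ satisfies
\[
F(\Sigma)\le F(\Gamma)+\epsilon\,|\HH(\Gamma)-L|+C_\epsilon.
\]
\end{proposition}

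\begin{proof}
Fix a large $M$ and tile the plane by squares $Q$ of side $M$. For large $\ell$, at most $CL/M^2$ of them meet $\Omega$, and at least $cL/M^2$ lie in $\Omega$. Put
\[
L_Q:=\HH(\Gamma\cap\operatorname{int}Q),\qquad F_Q:=\int_{Q\cap\Omega}f\,(d_\Gamma^p-r^p)+\lambda L_Q.
\]
Let $f_Q=\min_Qf$ and $r_Q=f_Q^{-1/(p+1)}$. The set $(\Gamma\cap Q)\cup\partial Q$ lies in a continuum of length at most $L_Q+5M$, whose distance function is at most $d_\Gamma$ on $Q$. Integrate (F2) for this continuum against $f_Q\,pt^{p-1}dt$ over $0<t<\tau r_Q$. Since $q$ varies by $o(1)$ on $Q$, we obtain
\begin{equation}\label{eq:local}
F_Q\geq(\tau^p-1)\int_{Q\cap\Omega}q-\lambda(\tau^{p+1}-1)L_Q-CM\qquad(\tfrac12\le\tau\le2).
\end{equation}
Taking $\tau=1$ gives $F_Q\geq-CM$, and so $F(\Gamma)\geq-CL/M$. As $M$ is arbitrary, $\inf F\geq-o(L)$. Since $\E\le o(L)$, this proves the proposition when $|\HH(\Gamma)-L|\geq L/M$.

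Now let $|s-L|\le L/M$, and let $\Gamma$ attain $F_{\min}(s)$. By \eqref{eq:leading}, $\sum_QF_Q\le CL/M$. Hence some $Q\subseteq\Omega$ has $F_Q\le CM$. For this square, \eqref{eq:local} with $\tau=1\pm M^{-1/2}$ gives
\[
\Big|L_Q-\frac{M^2}{2r_Q}\Big|\le CM^{3/2}.
\]
Given $s'$ with $|s'-s|\le M^{3/2}$, replace $\Gamma\cap Q$ by $\partial Q$ and $\lfloor(L_Q+s'-s)/M\rfloor-4$ equally spaced horizontal segments. Then add at most $5M$ of length to reach exactly $s'$. The result is a continuum, and distances outside $Q$ have not increased.

Half the spacing of the segments differs from $r_Q$ by at most $CM^{-1/2}$. Lines with half-spacing $t$ cost
\[
\frac{f_Qt^p}{p+1}-\frac1{r_Q}+\frac{\lambda}{2t}
\]
per unit area, and this function has a double zero at $t=r_Q$. So the new value of $F_Q$ is at most $CM$, and $F_{\min}(s')\le F_{\min}(s)+CM$. Moving from $s$ to $L$ in steps of size at most $M^{3/2}$ gives
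\[
\E\le F_{\min}(s)+CM^{-1/2}|s-L|+CM.
\]
It remains to choose $M$ so that $CM^{-1/2}\le\epsilon$.
\end{proof}

\section{Bounding the mass of endpoints}\label{sec:mass}

As in \cite{OB}, define a measure on $\Sigma$ by
\[
\rho(A):=\int_{\pi_\Sigma^{-1}(A)}p\,d^{p-1}f\,dx.
\]
We need every endpoint to be an atom of $\rho$, with a lower bound that is independent of $\ell$. We start with an upper bound.

\begin{lemma}[Upper mass bound]\label{lem:uppermass}
For every $z\in\Sigma$ we have $\rho(\overline B_1(z))\le C$.
\end{lemma}

\begin{proof}
Add to $\Sigma$ the circle $\partial B_2(z)$ and one of its radii. If $\pi_\Sigma(x)\in\overline B_1(z)$ and $d(x)\geq3$, then $d(x)$ drops by at least $1$, so $d(x)^p$ drops by at least $d(x)^{p-1}$. By Proposition~\ref{prop:almost}, the total gain is at most $C$. The remaining points of $\pi_\Sigma^{-1}(\overline B_1(z))$ lie in $B_4(z)$.
\end{proof}

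In the next proof, the gain of order $s^{3/2}$ goes back to \cite{BOS}. The last step is the exchange argument of \cite[Proposition 7.1]{BS}, in the form of \cite[Theorem 3.3]{OB}. To get uniform constants, we apply it to the dilation of one small branch.

\begin{proposition}[Endpoints are uniformly heavy]\label{prop:heavy}
Every endpoint $\sigma$ of $\Sigma$ has $\rho(\{\sigma\})\geq c$. In particular, $\Sigma$ is a finite tree.
\end{proposition}

\begin{proof}
\emph{Step 1: choosing a branch.} Let $a=r_0/8$, and let $\eta\le a/8$ be a constant to be fixed below. Root $\Sigma$ at any point, and let $T_x$ consist of $x$ and its descendants. By Zorn's lemma there is a minimal set $T_b$ among those of length at least $\eta$. Each component of $T_b\setminus\{b\}$ is an increasing union of smaller sets $T_x$, so it has length at most $\eta$. Taking a suitable finite union of these components, we obtain continua $A$ and $\Sigma'$ with
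\[
\Sigma=A\cup\Sigma',\qquad A\cap\Sigma'=\{b\},\qquad s:=\HH(A)\in[\eta/2,\eta].
\]

\emph{Step 2: spending its length elsewhere.} The measure $q\,dx$ gives $\Omega$ mass $2L$. By (F2) it gives $\{d<a\}$ mass at most $L/4+1$. It gives $\Omega\cap\{d>4\}$ mass at most $\J(\Sigma)/4\le L/4+o(L)$. So there is a point $y$ with $a\le d(y)\le4$ and $B_{10}(y)\subseteq\Omega\setminus\{b\}$. Then $\pi_\Sigma(y)\in\Sigma'$.

Choose coordinates with $\pi_\Sigma(y)=0$ and $y$ on the positive $x_2$-axis. The ball $B_a((0,a))$ misses $\Sigma$. Hence, for $a/4\le x_2\le a/2$,
\[
d(x)\geq x_2-\frac{x_1^2}a,\qquad|x-(0,s)|\le x_2-s+\frac{4x_1^2}a.
\]
Adding the segment from $0$ to $(0,s)$ to $\Sigma'$ thus lowers the distance by at least $s/2$ at all such points with $x_1^2\le as/10$. The new set has length at most $L$, so minimality gives
\begin{equation}\label{eq:gain}
\J(\Sigma')-\J(\Sigma)\geq cs^{3/2}.
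\end{equation}

\emph{Step 3: the force on the branch.} Define $\zeta(z)=z-b$ on $A$ and $\zeta=0$ on $\Sigma'$. Put
\[
\beta:=\int_\Omega p\,d^{p-2}\,(x-\pi_\Sigma(x))\cdot\zeta(\pi_\Sigma(x))\,f\,dx.
\]
For $u\neq0$ we have the elementary inequality
\begin{equation}\label{eq:taylor}
|u+v|^p\le|u|^p+p|u|^{p-2}u\cdot v+C|v|^2(|u|+|v|)^{p-2}.
\end{equation}
Apply it on $\pi_\Sigma^{-1}(A)$ with $u=x-\pi_\Sigma(x)$ and $v=\pi_\Sigma(x)-b$, so that $|v|\le s$. The factor $(|u|+|v|)^{p-2}$ is at most $C/|x-b|$ on $B_2(b)$, and at most $Cd^{p-1}$ elsewhere. By Lemma~\ref{lem:uppermass},
\[
\J(\Sigma')-\J(\Sigma)\le\beta+Cs^2.
\]
Comparing with \eqref{eq:gain} and fixing $\eta$ small, we get $\beta/s\geq c$.

\emph{Step 4: the exchange.} By \cite[Lemma 6.1]{BS}, the noncut point $\sigma$ has connected relatively open neighbourhoods $U_n$, with diameters tending to $0$, such that $\Sigma\setminus U_n$ is connected. Put $\delta_n=\HH(U_n)\to0$ and $\Phi_n=\mathrm{id}+(\delta_n/s)\zeta$. Then $\Phi_n(\Sigma\setminus U_n)$ is a continuum of length at most $L$.

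Let $\pi_n(x)$ be a point of $\Sigma\setminus U_n$ closest to $\pi_\Sigma(x)$. It differs from $\pi_\Sigma(x)$ only if $\pi_\Sigma(x)\in U_n$, and then by at most $\delta_n$. Send $x$ to $\Phi_n(\pi_n(x))$. Minimality, \eqref{eq:taylor}, and dominated convergence give
\[
0\le\delta_n\big(\rho(U_n)-\beta/s\big)+o(\delta_n)\qquad(n\to\infty).
\]
Thus $\rho(\{\sigma\})\geq\beta/s\geq c$. Since $\rho$ is finite, $\Sigma$ is a dendrite with finitely many endpoints, and so a finite tree.
\end{proof}

\section{Counting endpoints}\label{sec:count}

In this section we relate $N_\Sigma$ to the excess, in both directions.

\subsection{An identity for the excess}

For a finite tree $T$, let $\chi_T(x,t)$ be the number of components of $T\cap B_t(x)$. Give each vertex $v$ the weight $\omega_v=1-\frac12\deg v$. The weights of any finite tree sum to $1$. For a.e.\ $(x,t)$, the circle $\partial B_t(x)$ avoids the vertices and crosses $T$ transversally in finitely many points. Summing over the components inside it gives
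\begin{equation}\label{eq:euler}
\chi_T(x,t)=\frac12\#(T\cap\partial B_t(x))+\sum_{v\in B_t(x)}\omega_v.
\end{equation}

Define the \emph{defect} of $\Sigma$ by
\[
D:=\int_{\R^2}f(x)\int_0^{r(x)}pt^{p-1}\big(\chi_\Sigma(x,t)-\mathbf 1_{\{x\in\Omega,\,d(x)<t\}}\big)\,dt\,dx+\int_\Omega f\,(d^p-r^p)_+.
\]
Both integrands are nonnegative. Also put
\[
W(v):=\int_{\R^2}f(v+y)\big(r(v+y)^p-|y|^p\big)_+\,dy=\frac{p\pi}{p+2}\,r(v)+O(1/R),
\]
and note that $\operatorname{Lip}W=O(1/R)$. The next result is a weighted form of the classical kinematic formula \cite{Sa}.

\begin{proposition}[Excess identity]\label{prop:identity}
We have
\[
\E=D-\sum_v\omega_vW(v)+O(1),
\]
where the sum is over the vertices of $\Sigma$.
\end{proposition}

\begin{proof}
Insert \eqref{eq:euler} into the definition of $D$, and use the coarea formula on $\Sigma$ and Fubini's theorem. This gives
\[
D=\int_\Sigma\Psi\,d\HH+\sum_v\omega_vW(v)+\int_\Omega f\,(d^p-r^p),
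\]
where
\[
\Psi(z)=\frac12\int_{\mathbb S^1}|\theta\cdot e_z|\int_0^{t(z,\theta)}pt^pf(z+t\theta)\,dt\,d\theta.
\]
Here $e_z$ is a unit tangent to $\Sigma$, and $t(z,\theta)$ is the unique solution of $t=r(z+t\theta)$. By Taylor expansion, the inner integral equals $\frac p{p+1}+\theta\cdot g(z)+O(R^{-2})$ for some vector $g(z)$. The middle term is odd in $\theta$, so $\Psi=\lambda+O(R^{-2})$. Since $\HH(\Sigma)=O(R^2)$, the claim follows.
\end{proof}

\subsection{Endpoints create defect}

An endpoint need not create any defect by itself, as a segment shows. The idea is that any three well separated endpoints force a sharp bend on the arcs joining them.

\begin{proposition}[The defect controls the endpoints]\label{prop:defect}
We have $N_\Sigma\le C(1+D)$.
\end{proposition}

\begin{proof}
\emph{Step 1: selecting triples.} Where $d>2$ we have $d^p-r^p\geq d^{p-1}$. So, by Proposition~\ref{prop:heavy}, at most $CD$ endpoints receive half or more of their $\rho$-mass from $\{d>2\}$. For every other endpoint $\sigma$, the set
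\[
V_\sigma:=\pi_\Sigma^{-1}(\sigma)\cap\overline B_2(\sigma)
\]
has area at least $c_1=c_1(p,\Lambda)>0$. These sets are disjoint, so a ball of radius $2$ contains at most $C$ such endpoints. Mark a maximal $2$-separated family of them, and let $m$ be its size. It suffices to show that $m\le2+CD$.

Root $\Sigma$ at a point of degree two. Take a point as far from the root as possible with at least three marked descendants. Each branch below it contains at most two marked points, so some union of these branches contains three or four. Remove that union and repeat. This produces at least $(m-2)/4$ subtrees, each containing at least three marked endpoints, any two of which share at most one point.

\emph{Step 2: each triple gives a bend.} Fix $\theta\in(0,\frac1{10}]$ with $48\sqrt\theta<c_1/2$, and put $a_0=\min\{c_1/128,\theta r_0/4\}$. Call a subarc of $\Sigma$ a \emph{bend} if it has length $2a$, where $a\in\{a_0,a_0^2\}$, and its ends are at distance at most $2a(1-\theta)$. We claim that each of our subtrees contains a bend.

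Join its marked endpoints $\sigma_1,\sigma_2,\sigma_3$ by three arcs issuing from a common point $b$. Let $\sigma_1$ be the one nearest to $b$, so that the other two arcs have length at least $1$.

Suppose first that $|\sigma_1-b|\geq a_0^2$. Take the point at arclength $a=a_0^2$ from $b$ on each arc. Two of these points subtend an angle of at most $2\pi/3$ at $b$. They are then at distance at most $\sqrt3a$, and so they bound a bend.

Otherwise, put $a=a_0$ and $\sigma_1=0$. Let $y_2,y_3$ be the points at arclength $a$ from $b$ on the other two arcs, and suppose they do not bound a bend. Then $|y_2-y_3|>2a(1-\theta)\geq a$, and the parallelogram law gives
\[
|y_2+y_3|\le2a^2+\sqrt{8\theta}\,a.
\]
For $x\in V_{\sigma_1}$ we have $|x|\le|x-y_i|$, and so $x\cdot y_i\le|y_i|^2/2\le2a^2$. Writing $y_2-y_3=2y_2-(y_2+y_3)$, and using symmetry, we get
\[
|x\cdot(y_2-y_3)|\le8a^2+6\sqrt\theta\,a.
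\]
So $V_{\sigma_1}\subseteq\overline B_2(0)$ lies in a strip of half-width $8a+6\sqrt\theta$. Its area is at most $64a+48\sqrt\theta<c_1$, a contradiction.

\emph{Step 3: each bend gives defect.} The convex hull of a bend $\gamma$ has area at most $\pi a^2$. Its perimeter is at most $2a+2a(1-\theta)$, the length of $\gamma$ closed up by its chord. By Steiner's formula,
\[
|\{d_\gamma<t\}|\le\pi a^2+(4a-2a\theta)t+\pi t^2.
\]
On the other hand, $\int\chi_\gamma(x,t)\,dx=4at+\pi t^2$ by \eqref{eq:euler} and (F3). Hence, for a.e.\ $t\in[r_0/2,r_0]$,
\begin{equation}\label{eq:bend}
\int_{\R^2}(\chi_\gamma(x,t)-1)_+\,dx\geq2a\theta t-\pi a^2\geq c.
\end{equation}

Let $\gamma_1,\gamma_2,\dots$ be the bends from Step 2. We claim that, for a.e.\ $(x,t)$,
\[
(\chi_\Sigma-1)_+\geq\sum_i(\chi_{\gamma_i}-1)_+.
\]
Form a graph whose nodes are the components of $\Sigma\cap B_t(x)$. Its edges are the excursions of the $\gamma_i$ between consecutive visits to the ball. These excursions are nondegenerate arcs with finite pairwise intersections, so a cycle in the graph would give a loop in $\Sigma$. The graph is therefore a forest, and the claim follows. Together with \eqref{eq:bend}, it gives $D\geq c(m-2)$.
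\end{proof}

\subsection{Consequences}

\begin{corollary}[Endpoints and excess]\label{cor:main}
There is $\Lambda_0=\Lambda_0(p)>1$ such that every minimizer satisfies the following.
\begin{enumerate}
\item[(i)] $\E\geq-CN_\Sigma-O(1)$.
\item[(ii)] $N_\Sigma\le C\E+O(R)$. In particular, $\E\geq-O(R)$.
\item[(iii)] If $\Lambda\le\Lambda_0$, then $N_\Sigma\le C\E+O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The weights sum to $1$, and the positive weights sum to $N_\Sigma/2$. Hence
\begin{equation}\label{eq:osc}
\sum_v\omega_vW(v)\le\inf W+\frac{N_\Sigma}2(\sup W-\inf W).
\end{equation}
Since $D\geq0$, (i) follows from Proposition~\ref{prop:identity}.

Next, orient $\Sigma$ away from an endpoint $o$. The increments of $W$ along the edges sum to $2\sum_v\omega_vW(v)-2W(o)$. Therefore
\[
\sum_v\omega_vW(v)\le W(o)+\tfrac12L\operatorname{Lip}W=O(R),
\]
and (ii) follows from Propositions~\ref{prop:identity} and~\ref{prop:defect}.

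For (iii), use the constant of Proposition~\ref{prop:defect} for $\Lambda=2$. Since $\sup W-\inf W\le\pi(1-r_0)+O(1/R)$, inequality \eqref{eq:osc} gives
\[
N_\Sigma\le C\E+C\big(\pi(1-r_0)+O(1/R)\big)N_\Sigma+O(1).
\]
If $\Lambda$ is close enough to $1$, the middle term can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:comb} and Proposition~\ref{prop:almost} give $\E\le O(P)$. Since $R=O(P)$, the theorem follows from Corollary~\ref{cor:main}(ii).
\end{proof}

\section{Radial densities on the disc}\label{sec:disc}

In this section $\Omega=\overline B_R(0)$, the density is radial, and $(s,\vartheta)$ are polar coordinates. By Corollary~\ref{cor:main}, Theorems~\ref{thm:disc} and~\ref{thm:gauss} both reduce to the construction of a good competitor.

\subsection{A spiral with one arm}

Concentric circles joined by a radius have excess of order $R$, which is too large. We instead let each circle slide into the next, over a distance comparable to the square root of the distance to the boundary or to the centre. This parabolic widening is borrowed from edge dislocations in smectic liquid crystals \cite{dGP}.

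\begin{lemma}[A spiral with bounded excess]\label{lem:spiral}
There is a continuum $\Gamma$ with $\HH(\Gamma)=L$, $F(\Gamma)\le O(1)$, and $d_\Gamma=O(1)$ on $\Omega$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Call $\int_s^Rq$ the \emph{depth} of the radius $s$. Let $U\asymp R$ be the depth of the centre, and let $S(y)$ be the radius of depth $y$. Then $S'=-r$ and $S''=O(1/R)$. Put $m=\lfloor U/2\rfloor-2$, and for $1\le k\le m$ set
\[
w_k:=\sqrt{\min\{k,m+1-k\}},\qquad\alpha_k:=\frac{w_k}{m+1-k}\le\frac1{w_k}.
\]
Fix a smooth nondecreasing function $g$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $|\tau-1|\le1/(2U)$, let $\Gamma_\tau$ consist of the circle $s_0\equiv S(\tau)$ and the turns
\[
s_k(\vartheta):=S\big(\tau(2k-1+2g(\vartheta/\alpha_k))\big),\qquad0\le\vartheta\le2\pi,\quad1\le k\le m.
\]
The turns form a single smooth arc that starts on the circle.

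We have $s_k\asymp m+1-k\geq w_k^2$ and $\alpha_ks_k\asymp w_k$. Hence the $k$-th turn has curvature $O(w_k^{-2})$. Its angle $\psi$ with the angular direction satisfies $\tan\psi=O(1/w_k)$, and vanishes for $\vartheta\geq\alpha_k$.

\emph{Step 2: length.} The $k$-th turn has length $2\pi S(\tau(2k+1))+O(1/w_k)$. By the midpoint rule,
\[
\HH(\Gamma_\tau)=\frac\pi\tau\int_0^US(y)\,dy+O(\sqrt R)=\frac L\tau+O(\sqrt R).
\]
Since $L/U\asymp R$, the intermediate value theorem gives an admissible $\tau$ for which $\Gamma:=\Gamma_\tau$ has length exactly $L$.

\emph{Step 3: cost.} We estimate
\[
F_\tau:=\int_\Omega f\,(d_\Gamma^p-\tau^pr^p)+\lambda\tau^{p+1}\HH(\Gamma).
\]
Let $2\le k\le m-1$. Assign to each point $z$ of the $k$-th turn the radial segment reaching halfway, in depth, to the two adjacent turns. It extends a distance $t_\pm=\tau r(z)+O(\delta)$ on either side. Outside the sector $\vartheta\le\max\{\alpha_{k-1},\alpha_k,\alpha_{k+1}\}$ we may take $\delta=1/R$. Inside the sector we may take $\delta=w_k^{-2}$, because $\alpha_{k\pm1}/\alpha_k=1+O(w_k^{-2})$. The part of the turn inside the sector has length $O(w_k)$.

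Let $x$ lie on this segment, at signed distance $t$ from $z$. Outside the sector, $d_\Gamma(x)\le|t|$. Inside it, the projection of $x$ onto the tangent line at $z$ is at distance $O(1/w_k)$ from $z$. By the curvature bound, this projection is within $O(w_k^{-4})$ of $\Gamma$. Hence
\[
d_\Gamma(x)\le|t\cos\psi|+O(w_k^{-4}).
\]
The elements of area and length are $(1+t/s_k)s_k\,dt\,d\vartheta$ and $s_k\,d\vartheta/|\cos\psi|$. So Lemma~\ref{lem:layer}, with $\kappa=1/s_k$, shows that the $k$-th turn and its segments contribute at most $O(R^{-1}+w_k^{-3})$ to $F_\tau$.

The same computation applies for $k=0,1$, outside a region of bounded diameter. For $k=0$ the segments extend outwards to $\partial\Omega$. The last turn and the remaining central region contribute $O(1)$. Since $m=O(R)$ and $\sum_kw_k^{-3}\le2\sum_{k\geq1}k^{-3/2}$, we conclude that $F_\tau\le O(1)$. Finally,
\[
F(\Gamma)-F_\tau=2L(\tau^p-1)-\lambda L(\tau^{p+1}-1)=O\big(L(\tau-1)^2\big)=O(1).\qedhere
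\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
By Lemma~\ref{lem:spiral}, $\E\le O(1)$. Corollary~\ref{cor:main}(iii) gives $N_\Sigma=O(1)$, and then Corollary~\ref{cor:main}(i) gives $\E=O(1)$.
\end{proof}

\subsection{A spiral with many arms}

We now build a competitor that branches near the centre, where $W$ is small, and ends near the boundary, where $W$ is large.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Since $\int_{-1}^1(|t|^p-1)\,dt=-\lambda\le-1$, we may fix $\eta=\eta(p)\in(0,\frac12)$ with
\begin{equation}\label{eq:eta}
\int_{-1}^1\big((|t|+2\eta)^p-1\big)\,dt\le-\frac12.
\end{equation}
Put $\psi=\arctan\eta$ and $m=\lfloor\pi Rq(R)\cos\psi\rfloor$. The hypothesis says that $sq(s)\geq Rq(R)$ on the annulus $s_*R\le s\le R$. So on a slightly larger annulus we may define, modulo $2m$,
\[
u(s,\vartheta):=\frac{m\vartheta}\pi+\int_R^s\Big(q(y)^2-\frac{m^2}{\pi^2y^2}\Big)^{1/2}dy,
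\]
and the square root is bounded away from zero. Thus $|\nabla u|=q$ and $D^2u=O(1/R)$. The set $\{u\in2\mathbb Z\}$ consists of $m$ congruent arms crossing the annulus. They meet $\partial\Omega$ at an angle $\psi+o(1)$ to the radial direction.

Let $r_1$ and $r_2$ be the values of $r$ on the inner and outer circles. Let $\Gamma$ consist of the arms, each shortened by $\eta r_2$ at its outer end, the inner circle, and the continuum of Lemma~\ref{lem:spiral} for the inner disc. We attach the latter by a segment of bounded length. Then $\HH(\Gamma)=L+O(R)$. The inner disc, and the fibres away from the two circles, contribute at most $O(1)$ to $F(\Gamma)$.

The fibres that meet the inner circle lie within $3r_1$ of it. They cover an area of at most $C_ps_*Rr_1$, on which $d_\Gamma\le3r_1$. They correspond to a length of at most $C_ps_*R$. Here $C_p$ depends only on $p$. Since $fr_1^{p+1}=1+o(1)$ in this region, these fibres and the inner circle contribute at most $C_ps_*R$.

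Near the outer end of an arm, dilate by $1/r_2$. This divides contributions to $F$ by $r_2$ and normalizes $f$ and $r$ to $1+o(1)$. As $R\to\infty$, in suitable coordinates $(y,t)$, the part of $\Omega$ in the band around the arm converges to $\{|t|\le1,\ y\le\eta t\}$. The shortened arm converges to $\{t=0,\ y\le-\eta\}$. In the limit, the part $y\le-\eta$ contributes zero. On the rest, the distance to the arm is at most $|t|+2\eta$. So by \eqref{eq:eta} the rest contributes at most
\[
\int_{-1}^1\big((|t|+2\eta)^p-1\big)\,\eta(1+t)\,dt\le-\frac\eta2.
\]
Since $mr_2=\pi R\cos\psi+O(1)$, the $m$ ends together contribute at most $-\eta R$.

Fix $s_*=s_*(p)$ so small that $C_ps_*\le\eta/4$. Then $F(\Gamma)\le-\eta R/2$. Proposition~\ref{prop:almost}, with $\epsilon$ small, gives $\E\le-\eta R/4$. By Corollary~\ref{cor:main}(i), every minimizer has at least $cR$ endpoints. The opposite bounds on $N(\ell)$ and $\E$ are Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}(ii).
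\end{proof}

\section{Endpoints forced by the boundary}\label{sec:boundary}

In this section $f=r=1$. The constants of Proposition~\ref{prop:almost} then depend only on $p$ and $\epsilon$, and not on $\Omega$. If $x\in\Omega$ and $d(x)=t$, then joining $x$ to $\Sigma$ by a segment and applying that proposition gives
\begin{equation}\label{eq:hole}
t^p\,|\Omega\cap B_{t/4}(x)|\le C(1+t).
\end{equation}

\subsection{Sharp corners}

Where a thin corner has width $2k$, we expect $\Sigma$ to consist of $k$ parallel strands. The parity of the number of strands can change only at a vertex. This resembles the appearance of dislocations in a wedge of layered material \cite{dGP}.

\begin{proof}[Proof of Theorem~\ref{thm:cusp}]
Suppose the first assertion fails for some $m$. Then there are domains $\Omega_i$ with $\alpha_i$-corners, where $\alpha_i\to0$, each of which has minimizers with at most $m$ endpoints for arbitrarily large budgets. Put $K=4m+4$. Let $B_\varrho(0)$ be the dilated ball in which $\Omega_i$ agrees with its corner. For each $i$, choose such a budget so large that:
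\begin{itemize}
\item Proposition~\ref{prop:almost} holds for $\epsilon=1,\frac12,\dots,\frac1i$;
\item $d\le\varrho/10$ a.e.\ on $\Omega_i$, which is possible because $j(\ell)\to0$;
\item the half-width $w=\frac12(g_+-g_-)$ reaches $K$ before $x_1=\varrho/10$.
\end{itemize}
In this proof we mostly drop the index $i$, take all limits as $i\to\infty$, and pass to subsequences freely. The constants in $O(\cdot)$ depend only on $m$ and $p$.

\emph{Step 1: a stretch without vertices.} Let $a_K$ be the first abscissa where $w=K$. For $1\le k<K$, let $a_k$ be the last abscissa before $a_K$ where $w=k$. Then $a_{k+1}-a_k\geq1/\alpha$. Let $H$ be the part of the corner with $a_1\le x_1\le a_K$. For $x\in H$ and $t\geq16$, vertical slicing gives $|H\cap B_{t/4}(x)|\geq\min\{t/8,1/\alpha\}$. So \eqref{eq:hole} gives $d\le C_0$ on $H$, for some $C_0=C_0(p)\geq2$.

Let $\Sigma^*$ be the smallest subtree of $\Sigma$ that contains all points of $\Sigma$ within distance $C_0$ of $H$. It has at most $m$ endpoints. Put
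\[
T:=\alpha^{-1/2},\qquad Y:=K+4C_0,\qquad h(x):=\big|x_2-\tfrac12(g_++g_-)(x_1)\big|.
\]
The $2m+1$ regions
\[
\{a_k-2T<x_1<a_{k+1}+2T,\ h<2Y\},\qquad k=2,4,\dots,K-2,
\]
are disjoint. So one of them, say $Z$, contains no endpoint of $\Sigma^*$ and no branching point of $\Sigma$. We may assume that its index $k$ is independent of $i$. The set $\Sigma^*\cap Z$ is a one-dimensional manifold, and is relatively open in $\Sigma$.

We claim that a.e.\ $x\in\Omega$ with $z:=\pi_\Sigma(x)\in Z$ lies in $H$. Such a point lies in $B_\varrho(0)$. If it is not in $H$, then
\[
|x_1-z_1|\geq T,\qquad|x_2-z_2|\le K+2Y+\alpha|x_1-z_1|.
\]
The point of $[z,x]$ at distance $T/2$ from $z$ is then within $O(1)$ of $H$, and its distance to $\Sigma$ is $T/2$. This contradicts $d\le C_0$ on $H$.

\emph{Step 2: no strand escapes sideways.} We show that $\Sigma^*$ has no point with $h=Y$ and $a_k-T\le x_1\le a_{k+1}+T$. Otherwise, remove from $\Sigma$ the open arc of length $3C_0$ centred at that point. This arc lies in $Z$, at distance more than $C_0$ from $H$. By Step 1, its removal does not change $\J$. By the definition of $\Sigma^*$, both remaining components come within $C_0$ of $H$. So (F4) rejoins them with length at most $2C_0$, contradicting (F1). Consequently
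\[
G:=\Sigma^*\cap\{a_k-T<x_1<a_{k+1}+T,\ h<Y\}
\]
is a disjoint union of arcs whose ends lie on the two vertical sides of this region.

We will find a vertical line near $x_1=a_k$ that crosses $G$ transversally in exactly $k$ points. The same argument gives a line near $x_1=a_{k+1}$ with exactly $k+1$ crossings. The part of $G$ between the two lines is then a compact one-manifold with $2k+1$ boundary points. This is impossible, and the contradiction will finish the proof.

\emph{Step 3: an energy comparison.} Move the origin to the midpoint of the section $x_1=a_k$. Put
\[
S:=\{|x_2|\le k\},\qquad\Pi:=\{|x_1|<T\},\qquad l:=\HH(G\cap\Pi).
\]
As $\alpha T\to0$, the boundary of $H$ is within $o(1)$ of that of $S$ throughout $\Pi$. Replace $G\cap\Pi$ by the two vertical sides of $\Pi\cap\{h\le Y\}$ and the $k$ horizontal segments at heights $k-1,k-3,\dots,1-k$. The result is a continuum. By Step 1, the cost outside $H\cap\Pi$ increases by at most $O(1)$. The new segments and $H\cap\Pi$ together contribute at most $o(T)$ to $F$.

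Proposition~\ref{prop:almost} with $\epsilon=\frac12$ first gives $l=O(T)$. With $\epsilon$ arbitrarily small, it then gives $\int_{H\cap\Pi}(d^p-1)+\lambda l\le o(T)$. Writing $v(t)=|H\cap\Pi\cap\{d<t\}|$, this reads
\[
\int_0^1pt^{p-1}\big(2tl-v(t)\big)\,dt+\int_{H\cap\Pi}(d^p-1)_+\le o(T).
\]
We have $v(t)\le4kT+o(T)$. We also have $v(t)\le2tl+O(1)$ for $t\le1$, by (F2) applied to $G\cap\Pi$ together with the two sides, a set with at most two components. It follows that $l\le2kT+o(T)$, and that $v(t_i)=4kT+o(T)$ for some sequence $t_i\downarrow1$.

For $|x_1|<T-C_0$, put $X(x)=\frac12\#(G\cap\partial B_{t_i}(x))$. Since $G$ has no endpoints, $X\geq1$ wherever $\dist(x,G)<t_i$. By (F3), $\int X\le2t_il\le4kT+o(T)$. Hence $\int|X-\mathbf 1_S|=o(T)$. After a horizontal translation by at most $T/2$, we may therefore assume that $X\to\mathbf 1_S$ a.e.\ and in $L^1(\{|x_1|\le b\})$ for every $b$. By (F3) again,
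\begin{equation}\label{eq:lengthslab}
\limsup\HH(G\cap\{|x_1|\le b\})\le2k(b+2).
\end{equation}

\emph{Step 4: the limit consists of $k$ lines.} Every component of $G$ runs to the sides. So by \eqref{eq:lengthslab}, the part of $G$ in a fixed slab is covered by boundedly many subarcs of bounded length. By the Arzel\`a--Ascoli theorem, we may assume that these converge uniformly to Lipschitz curves. Let $G_\infty$ be the resulting local Hausdorff limit of $G$. Each of its points lies in arbitrarily small nondegenerate subcontinua. Since $X\to\mathbf 1_S$, the distance to $G_\infty$ is at most $1$ on $S$ and at least $1$ off $S$.

By the area formula, a.e.\ unit circle and a.e.\ vertical line meets the limit curves only transversally. Such crossings persist under uniform approximation. In particular, a.e.\ unit circle meets $G_\infty$ in at most two points.

The distance bounds force $G_\infty\subseteq\{|x_2|\le k-1\}$, and hence force $G_\infty$ to contain the line $x_2=k-1$. Suppose that $G_\infty$ meets the band $k-3<x_2<k-1$. Take two points $z,z'$ of a subcontinuum of $G_\infty$ in this band. There is a point $x$ with
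\[
|x_2-(k-1)|<1,\qquad|x-z|=1\neq|x-z'|.
\]
Moving $x$ slightly, we find an open set of unit circles that separate $z$ from $z'$ and also meet the line twice. This is a contradiction, so the band is empty. If $k\geq2$, the points just below height $k-2$ now force $G_\infty$ to contain the line $x_2=k-3$. Continuing in this way, $G_\infty$ is the union of the lines at heights $k-1,k-3,\dots,1-k$.

By persistence of crossings, $\liminf\#(G\cap\{x_1=y\})\geq k$ for a.e.\ $y$. Fix $b>2k$. Suppose that, for infinitely many $i$, this number differs from $k$ for a.e.\ $y\in[-b,b]$. Then Fatou's lemma and \eqref{eq:lengthslab} give $2b(k+1)\le2k(b+2)$, which is false. So for large $i$ a set of vertical lines of positive measure meets $G$ in exactly $k$ points. Almost all of these lines cross $G$ transversally, as required.
\end{proof}

\subsection{Prescribing the growth rate}

We use a self-similar tree made of chains of discs. By Lemma~\ref{lem:spiral} each large disc has bounded excess, while each chain of the critical size forces a vertex near its tip.

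\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Step 1: the set.} We first work before dilation, and identify $\R^2$ with $\mathbb C$. Put $\theta=2^{-1/\gamma}$ and $\kappa=\frac12(\frac12-\theta^2)>0$. Let $M$ be a large odd integer, and put $a=1/(2M)$ and $h=\theta+a$, so that $\theta h<\frac12-\kappa$. Define
\[
A:=\bigcup_{n=1}^M\overline B_a\big((2n-1)a\big),\qquad S_\pm(z):=\tfrac12\pm i(a+\theta z).
\]
Let $\Omega$ be the compact set satisfying $\Omega=A\cup S_+\Omega\cup S_-\Omega$. The chains $S_\pm A$ touch the middle disc of $A$, so $\Omega$ is connected. It lies in the box $Q=[0,1]\times[-h,h]$, since
\[
S_\pm Q=[\tfrac12-\theta h,\tfrac12+\theta h]\times\pm[a,h]\subseteq Q.
\]
The images of $A$, $Q$, and the point $1$ under $k$-fold compositions of $S_\pm$ are the \emph{chains}, \emph{boxes}, and \emph{tips} of generation $k$. All the discs have disjoint interiors, and $|\partial\Omega|=0$ because $2\theta^2<1$.

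The tips of generation two are the four points $\frac12\pm\theta h\pm i(a+\frac\theta2)$. The ball of radius $\kappa\theta^2$ about each of them lies in the interior of $Q$, and meets $\Omega$ only in the chain of that tip. By self-similarity, for every $k\geq2$ the ball of radius $\kappa\theta^k$ about a tip of generation $k$ meets $\Omega$ only in its own chain.

\emph{Step 2: the upper bound.} Now dilate by $R$. There are $O(R^\gamma)$ discs of radius at least $1$, and their union is connected. The rest of $\Omega$ lies in $O(R^\gamma)$ boxes of bounded diameter that touch these discs.

Each such disc $B$ has a continuum of length at most $|B|/2$ and cost at most $|B|/(p+1)+O(1)$, within bounded distance of all points of $B$. For large discs this is Lemma~\ref{lem:spiral}, and for the others the centre suffices. Join the continua of tangent discs by segments, and lengthen the result to $L$ if it is shorter. We obtain $\Gamma$ with $\HH(\Gamma)=L+O(R^\gamma)$ and $F(\Gamma)\le O(R^\gamma)$. Proposition~\ref{prop:almost} and Corollary~\ref{cor:main}(iii) give $N(\ell)=O(\ell^\gamma)$.

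\emph{Step 3: the lower bound.} In this step $C$ and $c$ depend only on $p$ and $\theta$, and not on $M$. For $x\in\Omega$ and $t\le R$ we have
\[
|\Omega\cap B_{t/4}(x)|\geq ct^2/M.
\]
Indeed, choose $k$ with $\theta^kR\le t/8<\theta^{k-1}R$. Then $x$ lies either in a box of generation $k$, which the ball contains, or in a chain of length more than $t/8$. The bound holds in both cases. Since $\max_\Omega d=o(R)$, inequality \eqref{eq:hole} gives $d\le t_*:=C\sqrt M$ on $\Omega$.

Consider the generation $k$ whose discs have radius $w\in(\theta/8,1/8]$. It has $2^k\asymp R^\gamma$ tips. Put $b=\kappa\theta^kR=2\kappa Mw\geq cM$. The balls $B_{b/2}(z)$ about these tips are disjoint. We claim that, if $M$ was chosen large enough, each of them contains a vertex of $\Sigma$.

Suppose that $B_{b/2}(z)$ contains none. The component of $\Sigma\cap B_{b/2}(z)$ through $\pi_\Sigma(z)$ is then an open arc of length at least $b-2t_*$. Remove it, and add the segment of length $b/2+t_*$ that starts at $z$ and follows the axis of the chain. The points that were served by the arc lie within $w$ of this segment. So $\J$ increases by at most $2w^{p+1}b\le b/32$.

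The new set has at most three components, and lies within $t_*$ of every point of $\Omega$. By (F4) we obtain a continuum whose length is at most $L-b/2+7t_*\le L-b/4$. Proposition~\ref{prop:almost} with $\epsilon=\frac12$ gives
\[
0\le\frac b{32}-\Big(\lambda-\frac12\Big)\frac b4+C\le-\frac{3b}{32}+C.
\]
This is false for large $M$, which proves the claim. Hence every minimizer has at least $2^k$ vertices, and $n(\ell)\geq2^{k-1}\asymp\ell^\gamma$.
\end{proof}

\end{document}
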